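\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bel}{\mathrm{bel}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Decomposition of belief functions on finite lattices:\\
the dogmatic case and optimal refinements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grabisch proved that a belief function on a finite lattice with positive mass on
the top element is a combination of simple support functions, some of which may
have negative masses. We extend this to a unique decomposition of every belief
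function, using one more factor whose focal elements form an antichain. Negative
masses can then be avoided by splitting states and normalizing the combination.
For every finite lattice and every family of focal elements, we determine the
exact worst-case number of states this requires, when the extra factor has
disjoint focal sets. For the lattice of subsets of an $n$-set we obtain an
explicit formula, asymptotic to $2^n\sqrt{n/(2\pi)}$. On the same lattice, the
best frame with $N$ states gives a worst-case total variation error asymptotic to
$\sqrt{2n/N}$, provided that $n\ll N\ll 2^n\sqrt n$.
\end{abstract}

\section{Introduction}
In the theory of evidence of Dempster \cite{dem67} and Shafer \cite{sha76}, a
single partly reliable testimony is described by a simple support function. A
basic question is whether a given belief function arises from combining
independent testimonies of this kind. Building on Shafer's work, Smets
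\cite{sme95} answered it with his canonical decomposition, which underlies for
instance the cautious rule of Den\oe ux \cite{den08}. Grabisch
\cite[Th.~1]{gra09} established the decomposition on any finite lattice. In the
notation recalled below, if the mass allocation $m$ satisfies $m(\top)>0$, then
\begin{equation}\label{eq:gra}
m=\bigoplus_{y\neq\top}y^{w_y},\qquad w_y=\prod_{x\geq y}q(x)^{-\mu(y,x)}.
\end{equation}

This result has two limitations. It excludes the \emph{dogmatic} belief
functions, those with $m(\top)=0$. Also, a weight $w_y$ may exceed 1, in which
case the factor $y^{w_y}$ has a negative mass and is not a testimony.

Both points have been studied on Boolean lattices. For the first, Smets
\cite{sme95} puts a vanishing mass on $\top$, and Chaveroche, Davoine and
Cherfaoui \cite{cha21} cover the case where there is a greatest focal element.
For the second, Dubois, Faux and Prade \cite{dub20} interpret large weights as a
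retraction of information, while Pichon \cite{pic18} gives up the independence
of the testimonies. Closest to our work is Shafer's theorem on support functions
\cite[Ch.~7]{sha76}: a belief function with a greatest focal element is a
coarsening of a normalized combination of nonnegative simple support functions
on a refined frame. For example, equal masses on $\{1,2\}$, $\{1,3\}$ and
$\{1,2,3\}$ give $w_{\{1\}}=4/3$ in (\ref{eq:gra}). After splitting the state $1$
into $1'$ and $1''$, the same masses come from two testimonies of weight $1/2$,
focused on $\{1',2\}$ and $\{1'',3\}$. On $n\geq2$ points, giving a disjoint copy
to every nonempty proper subset in this way uses $n2^{n-1}-n$ states. We know of
no earlier result on how many states are necessary.

Our purpose is to deal with both limitations on arbitrary finite lattices, and to
find the exact size of the refinement. The results are the following.
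\begin{itemize}
\item Every belief function factors uniquely into a belief function carried by an
  antichain and simple support functions with positive weights focused strictly
  below that antichain (Theorem~\ref{th:can}). For $m(\top)>0$ this is
  (\ref{eq:gra}). The proof is a short extension of Grabisch's argument.
\item On a suitable frame, and with the normalized rule, all weights can be taken
  in $(0,1)$. The extra factor then has disjoint focal sets, and it disappears if
  $m(\top)>0$. For any family $\cF$ of focal elements, the number of states
  needed in the worst case is exactly the least cost of a forest on $\cF$
  (Theorem~\ref{th:main}, our main result).
\item For the subsets of an $n$-set, the number of states needed to treat all
  belief functions is exactly
  \[
  \Big\lceil\frac n2\Big\rceil\binom{n}{\lceil n/2\rceil}
  +\sum_{k=\lceil n/2\rceil+1}^{n}\max\Big\{0,\;2\binom nk-\binom n{k-1}\Big\}.
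  \]
  We also solve the case of lattices of subspaces (Theorem~\ref{th:bool}).
\item On any finite lattice, $r$ copies of each join-irreducible element suffice
  for a total variation error of at most $\sqrt{2/r}$. On Boolean lattices, no
  single frame of that size does asymptotically better for all belief functions,
  as long as $1\ll r\ll 2^n/\sqrt n$ (Theorem~\ref{th:approx}).
\end{itemize}

Section~\ref{sec:back} fixes notation. Section~\ref{sec:can} treats the dogmatic
case, Section~\ref{sec:exact} exact decompositions on refined frames, and
Section~\ref{sec:approx} approximate ones. All lattices are finite and have at
least two elements.

\section{Background}\label{sec:back}
\subsection{Lattices and M\"obius inversion}
Let $L$ be a lattice with least element $\bot$ and greatest element $\top$. The
empty join is $\bot$. We write $\cJ(L)$ for the set of \emph{join-irreducible}
elements, those covering exactly one element, and
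$\eta(x):=\{j\in\cJ(L)\mid j\leq x\}$. Every $x$ equals $\bigvee\eta(x)$. An
\emph{antichain} is a set of pairwise incomparable elements. For a real number
$a$, we put $a^+:=\max(a,0)$.

Let $\mu$ be the M\"obius function of $L$ \cite{rot64}, and let $D$ be a downset
of $L$. Intervals of $D$ are intervals of $L$, so for real functions $f,g$ on $D$,
\begin{equation}\label{eq:inv}
g(x)=\sum_{y\in D,\,y\geq x}f(y)\quad(x\in D)
\quad\Longleftrightarrow\quad
f(y)=\sum_{x\in D,\,x\geq y}\mu(y,x)g(x)\quad(y\in D).
\end{equation}

\subsection{Belief functions and their combination}
We follow \cite{gra09}. A \emph{mass allocation} is a function $m:L\to[0,1]$ with
sum 1 and $m(\bot)=0$. Its \emph{focal elements} are the $x$ with $m(x)>0$. Its
\emph{belief function} and \emph{commonality function} are
\[
\bel(x):=\sum_{y\leq x}m(y),\qquad q(x):=\sum_{y\geq x}m(y).
\]
Each of $m,\bel,q$ determines the other two, and we work mostly with $m$.
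Commonality functions are defined in the same way for any real function $m$. The
unnormalized \emph{Dempster combination} is
\[
(m_1\oplus m_2)(x):=\sum_{y_1\wedge y_2=x}m_1(y_1)m_2(y_2),\qquad x\in L.
\]
Its commonality function is $q_1q_2$, because $y_1\wedge y_2\geq x$ means that
$y_1\geq x$ and $y_2\geq x$. Writing $\delta_y$ for the unit mass at $y$, the
\emph{vacuous} mass $\delta_\top$ is neutral for $\oplus$.

If $m\geq0$ has sum 1 and $m(\bot)<1$, its \emph{normalization} $[m]$ is the mass
allocation equal to $m/(1-m(\bot))$ outside $\bot$. By (\ref{eq:inv}), it is the
only mass allocation whose commonality function is proportional to that of $m$ on
$L\setminus\{\bot\}$.

For $y\in L$ and $w>0$, the \emph{simple support function} focused on $y$ with
\emph{weight} $w$ is given by $y^w:=(1-w)\delta_y+w\delta_\top$. Its commonality
at $x$ is 1 if $x\leq y$, and $w$ otherwise. We call it \emph{proper} if
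$y\neq\bot$ and $w\leq1$. It is then a mass allocation.

\section{Decomposition of arbitrary belief functions}\label{sec:can}
The commonality function of a combination of simple support functions never
vanishes. Even if zero weights are admitted, the set where it is nonzero has a
greatest element. Hence a belief function with several maximal focal elements
needs a factor of another kind. One such factor is enough.

\begin{theorem}\label{th:can}
Every mass allocation $m$ on $L$ can be written in exactly one way as
\begin{equation}\label{eq:can}
m=b\oplus\bigoplus_{y\in E}y^{w_y},
\end{equation}
where $b$ is a mass allocation whose focal elements form an antichain, $E$ is the
set of all elements strictly below some focal element of $b$, and $w_y>0$.

Explicitly, let $R$ be the set of maximal focal elements of $m$, let $D$ be the
downset generated by $R$, and put $\rho(x):=\sum_{z\in R,\,z\geq x}m(z)$. Then
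$b$ is the restriction of $m$ to $R$ divided by $\rho(\bot)$, $E=D\setminus R$,
and
\begin{equation}\label{eq:w}
w_y=\prod_{x\in D,\,x\geq y}\Big(\frac{q(x)}{\rho(x)}\Big)^{-\mu(y,x)}.
\end{equation}
\end{theorem}
\begin{proof}
Let $q_b$ be the commonality function of $b$, and $W:=\prod_{y\in E}w_y$. Then
(\ref{eq:can}) is equivalent to
\begin{equation}\label{eq:canq}
q(x)\prod_{y\in E,\,y\geq x}w_y=Wq_b(x),\qquad x\in L.
\end{equation}
Assume this holds. Then $q_b$, like $q$, is positive exactly on $D$. So the focal
elements of $b$ are those of $R$, and $E=D\setminus R$. For $x\in R$,
(\ref{eq:canq}) reads $m(x)=Wb(x)$. This gives $W=\rho(\bot)$, determines $b$,
and shows that $Wq_b=\rho$. Putting $w_y:=1$ for $y\in R$, we get
\begin{equation}\label{eq:canw}
\prod_{y\in D,\,y\geq x}w_y=\frac{\rho(x)}{q(x)},\qquad x\in D.
\end{equation}
Taking logarithms and using (\ref{eq:inv}) yields (\ref{eq:w}). This proves
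uniqueness.

Conversely, define $b$ and $E$ as stated, and $w_y$ by (\ref{eq:w}) for all
$y\in D$. Then (\ref{eq:canw}) holds. For $x\in R$ it gives $w_x=1$, and for
$x=\bot$ it gives $W=\rho(\bot)$. Hence $Wq_b=\rho$, and (\ref{eq:canq}) holds on
$D$. Outside $D$, both sides vanish.
\end{proof}

If $m(\top)>0$, then $R=\{\top\}$, the factor $b$ is vacuous, and $\rho$ is
constant. This constant cancels in (\ref{eq:w}), since
$\sum_{x\geq y}\mu(y,x)=0$ for $y\neq\top$. We thus recover (\ref{eq:gra}).

\section{Proper decompositions on refined frames}\label{sec:exact}
By uniqueness, weights larger than 1 cannot be removed from (\ref{eq:can}). We
therefore enlarge the underlying structure, following the idea of Shafer
\cite[Ch.~6--7]{sha76}. The join-irreducible elements play the role of the
states to be split.

\subsection{Frames and separability}
\begin{definition}
A \emph{frame} over $L$ is a nonempty finite set $\Theta$ of \emph{states} with a
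labelling $\lambda:\Theta\to\cJ(L)$. For $Z\subseteq\Theta$, put
$\lambda(Z):=\bigvee_{\theta\in Z}\lambda(\theta)$. The \emph{coarsening} of a
mass allocation $\hat m$ on $2^\Theta$ is the mass allocation on $L$ given by
\[
m(x):=\sum_{Z:\,\lambda(Z)=x}\hat m(Z).
\]
\end{definition}
Equivalently, $\bel(x)=\widehat{\bel}(\Theta_x)$, where
$\Theta_x:=\{\theta\mid\lambda(\theta)\leq x\}$. When the labelling is onto,
$x\mapsto\Theta_x$ is injective and preserves meets and bounds, so coarsening is
restriction to a copy of $L$. For $L=2^\Omega$ these frames are Shafer's
refinements of $\Omega$. We write $\hat q$ for the commonality function of
$\hat m$.

\begin{definition}
A mass allocation on $2^\Theta$ is \emph{block-separable} if it has the form
\[
\Big[\,b\oplus\bigoplus_{i\in I}B_i^{w_i}\Big],
\]
where the $B_i^{w_i}$ are finitely many proper simple support functions, and $b$
is a mass allocation with pairwise disjoint focal sets. It is \emph{separable} if
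$b$ can be taken vacuous. We denote by $\cS(\Theta)$ the topological closure of
the set of separable mass allocations.
\end{definition}

Call a mass allocation on $2^\Theta$ \emph{hierarchical} if any two of its focal
sets are nested or disjoint. Such families are classical in evidence theory
\cite{gor85}. The next lemma is the elementary reason why they are useful here.

\begin{lemma}\label{lem:hier}
Let $\hat m$ be hierarchical. Let $b$ be its restriction to the maximal focal
sets, rescaled to have sum 1. For every other focal set $Z$, let $Z^*$ be the
smallest focal set strictly containing $Z$. Then
\begin{equation}\label{eq:hier}
\hat m=\Big[\,b\oplus\bigoplus_Z Z^{w_Z}\Big],\qquad
w_Z:=\frac{\hat q(Z^*)}{\hat q(Z)}\in(0,1),
\end{equation}
where $Z$ runs over the nonmaximal focal sets. So $\hat m$ is block-separable,
and it is separable if $\hat m(\Theta)>0$.
\end{lemma}
\begin{proof}
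The focal sets containing a given nonempty set form a chain. Hence $Z^*$ exists,
and $\hat q(Z)=\hat m(Z)+\hat q(Z^*)$, so that $0<w_Z<1$. Put $W:=\prod_Zw_Z$.

Let $B\neq\emptyset$. If no focal set contains $B$, then $\hat m$ and the
combination both have commonality 0 at $B$. Otherwise, let
$Z_1\subset\dots\subset Z_k$ be the focal sets containing $B$. We have
$Z_{i+1}=Z_i^*$, $\hat q(Z_1)=\hat q(B)$ and $\hat q(Z_k)=\hat m(Z_k)$. The
commonality of the unnormalized combination at $B$ is therefore
\[
\frac{b(Z_k)\,W}{w_{Z_1}\cdots w_{Z_{k-1}}}=W\,\frac{b(Z_k)}{\hat m(Z_k)}\,\hat q(B).
\]
The ratio $b(Z_k)/\hat m(Z_k)$ does not depend on $B$, which proves
(\ref{eq:hier}).
\end{proof}

Our lower bounds will hold for all of $\cS(\Theta)$. By part (i) of the next
lemma, they remain valid if one allows any number of hierarchical factors, such
as necessity measures, probability measures, or simple support functions of
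weight zero.

\begin{lemma}\label{lem:S}
Let $\Theta$ be a nonempty finite set.
\begin{itemize}
\item[(i)] The normalized combination of finitely many hierarchical mass
  allocations, if defined, lies in $\cS(\Theta)$. In particular, so does every
  block-separable mass allocation.
\item[(ii)] If $\hat m\in\cS(\Theta)$ and $Z\cap Z'\neq\emptyset$, then
  $\hat q(Z\cup Z')\geq\hat q(Z)\hat q(Z')$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Replace each factor $m_i$ by $(1-\epsilon)m_i+\epsilon\delta_\Theta$, which is
separable by Lemma~\ref{lem:hier}. A normalized combination of separable mass
allocations is separable, since on nonempty sets commonalities multiply up to a
constant. Now let $\epsilon\to0$.

(ii) The commonality function $q$ of a proper simple support function $B^w$
satisfies
\[
q(Z\cup Z')\,q(Z\cap Z')\geq q(Z)\,q(Z').
\]
Indeed, equality holds if $B$ contains $Z$ or $Z'$. Otherwise the right side is
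$w^2$, and $q\geq w$ everywhere. The inequality is preserved by products. As the
four sets are nonempty, it is preserved by normalization, and it passes to
limits. So it holds for $\hat q$, and we conclude by $\hat q(Z\cap Z')\leq1$.
\end{proof}

\subsection{The number of states}
For $u\leq x$ in $L$, let
\[
d(u,x):=\min\Big\{|S|\;\Big|\;S\subseteq\cJ(L),\ u\vee\bigvee S=x\Big\}.
\]
In a lattice of subsets, $d(u,x)=|x\setminus u|$.

\begin{definition}
Let $\cF$ be a nonempty subset of $L\setminus\{\bot\}$. A \emph{forest} on $\cF$
is a map $p$ assigning to every nonmaximal element $y$ of $\cF$ a \emph{parent}
$p(y)\in\cF$ with $p(y)>y$. We say that $y$ is a \emph{child} of $p(y)$, and
denote by $x_p$ the join of the children of $x$. We put
\[
\cost(p):=\sum_{x\in\cF}d(x_p,x),\qquad\tau(\cF):=\min_p\cost(p).
\]
\end{definition}

\begin{theorem}\label{th:main}
Let $L$ be a finite lattice and $\cF$ a nonempty subset of $L\setminus\{\bot\}$.
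\begin{itemize}
\item[(i)] There is a frame with $\tau(\cF)$ states on which every mass allocation
  $m$ with focal elements in $\cF$ is the coarsening of a block-separable mass
  allocation $\hat m$. The number of simple support functions used is less than
  the number of focal elements of $m$. If $m(\top)>0$, then $\hat m$ is
  separable.
\item[(ii)] There is a mass allocation whose set of focal elements is $\cF$ and
  which is not the coarsening of a member of $\cS(\Theta)$ for any frame $\Theta$
  with fewer than $\tau(\cF)$ states.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\tau:=\tau(\cF)$. A minimal element of $\cF$ has no child, so $\tau\geq1$.

(i) Take a forest $p$ of cost $\tau$. For each $x\in\cF$, choose
$S_x\subseteq\cJ(L)$ of size $d(x_p,x)$ with $x_p\vee\bigvee S_x=x$. Let
\[
\Theta:=\{(x,j)\mid x\in\cF,\ j\in S_x\},\qquad\lambda(x,j):=j.
\]
Let $Z_x$ be the set of states $(y,j)$ such that $y$ is $x$ or a descendant of
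$x$. By induction from the leaves, $\lambda(Z_x)=x_p\vee\bigvee S_x=x$. Hence the
sets $Z_x$ are nonempty and distinct. If one of $x,y$ descends from the other,
then $Z_x$ and $Z_y$ are nested. For any other distinct $x,y$, they are disjoint.

Putting $\hat m(Z_x):=m(x)$ thus defines a hierarchical mass allocation with
coarsening $m$. If $\top\in\cF$, all other elements of $\cF$ descend from $\top$,
so $Z_\top=\Theta$. All claims now follow from Lemma~\ref{lem:hier}.

(ii) We choose masses which decrease so fast that a forest can be read off from
any representation. Number the elements of $\cF$ as $x_1,\dots,x_k$, in such a way
that $x_s<x_t$ implies $s<t$. Define
\[
a_1:=\frac12,\qquad P_t:=\prod_{s\leq t}\big(2^{-\tau}a_s\big),\qquad
a_{t+1}:=\frac{P_t}2.
\]
Then $a_{t+1}\leq a_t/4$, so $\sum_{s>t}a_s\leq\frac43a_{t+1}<P_t$. Put
$m(x_t):=a_t$ for $2\leq t\leq k$, and give the remaining mass, which exceeds
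$1-P_1\geq a_1$, to $x_1$. For $1\leq t\leq k$ we have
\begin{equation}\label{eq:fast}
m(x_t)\geq a_t,\qquad\sum_{s>t}m(x_s)<P_t.
\end{equation}

Suppose that $m$ is the coarsening of $\hat m\in\cS(\Theta)$, with
$|\Theta|<\tau$. Since $\Theta$ has fewer than $2^\tau$ subsets, for each $t$ there
is a set $Z_t\subseteq\Theta$ with
\[
\lambda(Z_t)=x_t,\qquad\hat m(Z_t)\geq2^{-\tau}a_t.
\]
Let $\Gamma_t$ be the graph on $\{1,\dots,t\}$ in which $s$ and $s'$ are adjacent
when $Z_s\cap Z_{s'}\neq\emptyset$. Let $C_t$ be the connected component of $t$ in
$\Gamma_t$, and $V_t:=\bigcup_{s\in C_t}Z_s$.

We first prove that
\begin{equation}\label{eq:V}
\lambda(V_t)=x_t,\qquad t=1,\dots,k.
\end{equation}
The sets $Z_s$ with $s\in C_t$ can be listed so that each one after the first
meets the union of the preceding ones. Applying Lemma~\ref{lem:S}(ii) repeatedly
gives
\[
q(\lambda(V_t))\geq\hat q(V_t)\geq\prod_{s\in C_t}\hat q(Z_s)\geq P_t,
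\]
where the first inequality holds because $Z\supseteq V_t$ implies
$\lambda(Z)\geq\lambda(V_t)$. Clearly $\lambda(V_t)\geq x_t$. If this inequality
were strict, every focal element above $\lambda(V_t)$ would have an index larger
than $t$, and (\ref{eq:fast}) would give $q(\lambda(V_t))<P_t$. This proves
(\ref{eq:V}).

Next we define a forest. Given $s$, suppose that $Z_t$ meets $V_s$ for some $t>s$.
Take the least such $t$, and put $p(x_s):=x_t$. Then $C_s\subseteq C_t$, so
$x_s<x_t$ by (\ref{eq:V}), as required. The remaining nonmaximal elements of $\cF$
receive arbitrary larger elements of $\cF$ as parents.

Finally we count states. Consider a state $\theta\in Z_t\cap Z_i$ with $i<t$. Let
$C$ be the component of $i$ in $\Gamma_{t-1}$, and let $s$ be its largest element.
Then $C=C_s$ and $\theta\in V_s$. No $Z_u$ with $s<u<t$ meets $V_s$, since $u$
would then belong to $C$. Hence $p(x_s)=x_t$, and
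\[
\lambda(\theta)\leq\lambda(V_s)=x_s\leq(x_t)_p.
\]
Put $U_t:=Z_t\setminus\bigcup_{i<t}Z_i$. We have just shown that all states of
$Z_t\setminus U_t$ have labels below $(x_t)_p$. Since $\lambda(Z_t)=x_t$, it
follows that $(x_t)_p\vee\lambda(U_t)=x_t$, and so $|U_t|\geq d((x_t)_p,x_t)$. The
sets $U_t$ are pairwise disjoint. Therefore $|\Theta|\geq\cost(p)\geq\tau$, a
contradiction.
\end{proof}

Put $\tau_L:=\tau(L\setminus\{\bot\})$. By Theorem~\ref{th:main}, $\tau_L$ is the
least number of states with which every nondogmatic belief function on $L$ can be
obtained from proper simple support functions. It is also the least number with
which every belief function has a block-separable representation. In both cases
one frame serves for all belief functions, and letting the frame depend on the
belief function saves nothing. The labelling of this frame is onto, since for
$j\in\cJ(L)$ the equality $\lambda(Z_j)=j$ forces some state to have label $j$.

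\begin{remark}
Nothing is gained by replacing $2^\Theta$ by a non-Boolean lattice of subsets of
$\Theta$, containing $\emptyset$ and $\Theta$ and closed under intersection. A
combination in such a lattice is also a combination in $2^\Theta$, so the lower
bound applies to it.
\end{remark}

\subsection{Lattices of subsets and of subspaces}
We now solve the minimization over forests for two classical families. Here $|x|$
denotes the rank of $x$, that is, its cardinality or its dimension.

\begin{theorem}\label{th:bool}
Let $L$ be the lattice of subsets of an $n$-set, or of subspaces of an
$n$-dimensional space over a finite field. Let $c_k$ be the number of elements of
rank $k$, and $h:=\lceil n/2\rceil$. Then
\begin{equation}\label{eq:tau}
\tau_L=hc_h+\sum_{k=h+1}^n(2c_k-c_{k-1})^+.
\end{equation}
For subsets, $\tau_L\sim2^n\sqrt{n/(2\pi)}$ as $n\to\infty$. For subspaces,
$\tau_L=hc_h$.
\end{theorem}
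\begin{proof}
In both cases $d(u,x)=|x|-|u|$ and $|x\vee y|\leq|x|+|y|$. The ratio
$\gamma_k:=c_{k-1}/c_k$ equals $k/(n-k+1)$ for subsets, and
$(s^k-1)/(s^{n-k+1}-1)$ for a field with $s$ elements. It increases with $k$, is
at most 1 for $k\leq h$, and exceeds 1 for $k>h$.

We first construct a forest of the stated cost. Let $2\leq k\leq n$. The bipartite
covering graph between ranks $k-1$ and $k$ has constant degree on each side. If
each element of rank $k-1$ spreads one unit evenly over the elements covering it,
each element of rank $k$ receives $\gamma_k$. A feasible flow problem with integer
bounds has an integer solution. So we can give each element of rank $k-1$ a parent
of rank $k$, in such a way that each element of rank $k$ has
$\lfloor\gamma_k\rfloor$ or $\lceil\gamma_k\rceil$ children.

Rank 1 contributes $c_1$ to the cost. For $2\leq k\leq h$, each element of rank $k$
has at most one child, so this rank contributes $kc_k-(k-1)c_{k-1}$. These
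contributions add up to $hc_h$. For $k>h$, each element of rank $k$ has a child. It
costs 1 if it has exactly one, and 0 otherwise, being the join of any two of its
children. The number of elements with exactly one child is $2c_k-c_{k-1}$ if
$\gamma_k<2$, and 0 otherwise. This gives the upper bound in (\ref{eq:tau}).

For the lower bound, let $g\in\{h,\dots,n\}$ be such that the positive terms of the
sum in (\ref{eq:tau}) are those with $h<k\leq g$. Define
\[
\varphi(y):=\begin{cases}
|y|,&\text{if }|y|<h,\\
1,&\text{if }h\leq|y|<g,\\
0,&\text{if }|y|\geq g.
\end{cases}
\]
Let $p$ be any forest on $L\setminus\{\bot\}$, and put
\[
e(x):=|x|-|x_p|+\sum_{y:\,p(y)=x}\varphi(y)\;\geq0.
\]
If $|x|\leq h$, the last sum is the sum of the ranks of the children, which is at
least $|x_p|$. So $e(x)\geq|x|$. If $h<|x|\leq g$, every child has
$\varphi\geq1$, and we claim that $e(x)\geq2$. With no child, $e(x)=|x|\geq2$. With
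one child, the claim follows from $|x|-|x_p|\geq1$. With two or more children, the
sum alone is at least 2.

Every element other than $\top$ has exactly one parent, and $\varphi(\top)=0$.
Hence
\begin{align*}
\cost(p)&=\sum_{x\neq\bot}e(x)-\sum_{y\neq\bot}\varphi(y)\\
&\geq\sum_{k\leq h}kc_k+2\sum_{h<k\leq g}c_k-\sum_{k<h}kc_k-\sum_{h\leq k<g}c_k
=hc_h+\sum_{h<k\leq g}(2c_k-c_{k-1}),
\end{align*}
which proves (\ref{eq:tau}).

For subsets, the sum in (\ref{eq:tau}) is at most $\sum_{k>h}c_k\leq2^n$, while
$hc_h\sim2^n\sqrt{n/(2\pi)}$ by Stirling's formula. For subspaces,
$\gamma_k\geq s\geq2$ when $k>h$, so the sum vanishes.
\end{proof}

We write $\tau_n$ for the value on the subsets of an $n$-set. For $n=1,\dots,8$ it
is
\[
1,\ 2,\ 6,\ 14,\ 30,\ 70,\ 147,\ 322.
\]
The construction by disjoint copies uses asymptotically $\sqrt{\pi n/2}$ times as
many states.

\begin{example}
Let $\Omega=\{1,2,3,4\}$. Table~\ref{tab:1} gives a forest of cost $\tau_4=14$,
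whereas disjoint copies take 28 states. Each state is written as its label with a
subscript. The set $Z_x$ collects the states created at $x$ and at its
descendants. For instance, $Z_{12}=\{1_a,2_a\}$ and
$Z_{123}=\{1_a,2_a,1_b,3_b\}$. If $m$ is uniform on the 15 nonempty subsets,
(\ref{eq:hier}) gives $Z_x$ the weight $3/4$, $2/3$ or $1/2$, according as $x$ has
one, two or three elements.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c||c|c|c|}\hline
$x$&$p(x)$&states created&$x$&$p(x)$&states created\\\hline
1&12&$1_a$&4&14&$4_c$\\
12&123&$2_a$&14&124&$1_c$\\
13&123&$1_b,3_b$&24&124&$2_d,4_d$\\
123&$\Omega$&none&124&$\Omega$&none\\
2&23&$2_e$&3&34&$3_f$\\
23&234&$3_e$&34&134&$4_f$\\
234&$\Omega$&$4_e$&134&$\Omega$&$1_f$\\\hline
\end{tabular}
\caption{An optimal frame over the subsets of $\{1,2,3,4\}$}
\label{tab:1}
\end{table}

\section{Approximate decompositions}\label{sec:approx}
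The lower bound of Theorem~\ref{th:main} uses very small masses, so it is natural
to ask what can be done with fewer states if an error is tolerated. We measure the
error by the total variation distance
\[
\Delta(m,m'):=\frac12\sum_{x\in L}|m(x)-m'(x)|=\sum_{x\in L}\big(m(x)-m'(x)\big)^+,
\]
which bounds $|\bel(x)-\bel'(x)|$ for every $x$.

\begin{proposition}\label{prop:up}
Let $L$ be a finite lattice, $r\geq1$ an integer, and
$\Theta:=\cJ(L)\times\{1,\dots,r\}$, labelled by the first coordinate. For every
mass allocation $m$ on $L$, some separable mass allocation on $2^\Theta$ has a
coarsening $m'$ with $m'\geq(1-\sqrt{2/r})\,m$. In particular,
$\Delta(m,m')\leq\sqrt{2/r}$.
\end{proposition}
\begin{proof}
Put $t:=\sqrt{2/r}$. We may assume $t<1$. For each focal element $x$ and each
$a\leq r$, take the simple support function focused on
$B_{x,a}:=\eta(x)\times\{a\}$ with weight $e^{-tm(x)}$. Let $m'$ be the coarsening
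of their normalized combination.

Draw a Poisson number, with mean $rt$, of independent pairs $(x,a)$, each pair
having probability $m(x)/r$. The numbers of occurrences of the different pairs are
independent Poisson variables with means $tm(x)$. Let $Y$ be the intersection of
the sets $B_{x,a}$ drawn, with $Y=\Theta$ if none is drawn. The law of $Y$ is then
the unnormalized combination.

If $Y\neq\emptyset$, all pairs drawn have the same second coordinate. Hence
\[
\Pr(Y\neq\emptyset)\leq e^{-rt}\Big(1+\sum_{k\geq1}\frac{(rt)^k}{k!}\,r^{1-k}\Big)
=e^{-rt}\big(1+r(e^t-1)\big).
\]
The case of exactly one pair gives $\Pr(\lambda(Y)=x)\geq e^{-rt}rt\,m(x)$. Since
$1/r=t^2/2$, we obtain for every focal $x$
\[
\frac{m(x)}{m'(x)}\leq\frac{1+r(e^t-1)}{rt}
=1+t+\sum_{k\geq2}\frac{t^k}{(k+1)!}\leq\frac1{1-t}.\qedhere
\]
\end{proof}

To show that the constant $\sqrt2$ is optimal, we need a conditional form of
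Gladkov's strengthening of the Harris--Kleitman inequality \cite[Th.~2.1]{gla23}.
His theorem concerns a partition of a discrete cube into sets
$U,C_1,\dots,C_k,D$ such that each $U\cup C_i$ is an upset. It states that
$\Pr(U)\Pr(D)\geq\sum_{i<j}\Pr(C_i)\Pr(C_j)$ for every product measure. We adapt
his one-coordinate argument, and combine it with the standard device of fixing the
union and intersection of two independent configurations (see, e.g.,
\cite{gan18}).

For a nonempty finite set $A$, let $A^\circ$ be the poset obtained from the
antichain $A$ by adding a least element $\mathbf0$ and a greatest element
$\mathbf1$. Define a symmetric function $\kappa$ on $A^\circ\times A^\circ$ by
\[
\kappa(u,v):=\begin{cases}
1,&\text{if }\{u,v\}=\{\mathbf0,\mathbf1\},\\
-1,&\text{if }u,v\in A\text{ and }u\neq v,\\
0,&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:anti}
If $J$ is a finite set and $f:2^J\to A^\circ$ is antitone, then
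\[
\sum_{X\subseteq J}\kappa\big(f(X),f(J\setminus X)\big)\geq0.
\]
\end{lemma}
\begin{proof}
We first check that for $u\leq u'$ and $v\leq v'$,
\begin{equation}\label{eq:sub}
\kappa(u,v')+\kappa(u',v)-\kappa(u,v)-\kappa(u',v')\geq0.
\end{equation}
By telescoping, it suffices to treat the case where $u'$ covers $u$ and $v'$ covers
$v$. Let $a,a'\in A$. For the pairs $(\mathbf0,a),(\mathbf0,a')$, and for the pairs
$(a,\mathbf1),(a',\mathbf1)$, the left side is $-\kappa(a,a')\geq0$. For the pairs
$(\mathbf0,a),(a',\mathbf1)$, in either order, it is $1+\kappa(a,a')\geq0$.

For $H\subseteq J$, put
$\Phi(H):=\sum_{X\subseteq J}\kappa(f(X),f(X\triangle H))$, where $\triangle$ is
the symmetric difference. Let $j\in J\setminus H$. Grouping $X$ with $X\cup\{j\}$,
we see that $\Phi(H\cup\{j\})-\Phi(H)$ is the sum over $X\not\ni j$ of the left side
of (\ref{eq:sub}), with
\[
u=f(X\cup\{j\}),\quad u'=f(X),\quad v=f((X\triangle H)\cup\{j\}),\quad
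v'=f(X\triangle H).
\]
So $\Phi$ is isotone, and $\Phi(J)\geq\Phi(\emptyset)=0$.
\end{proof}

The next lemma says that if the coarsening is concentrated on an antichain, then
sets representing different elements of that antichain are rarely intersecting.

\begin{lemma}\label{lem:meet}
Let $\Theta$ be a frame over $L$, let $m'$ be the coarsening of
$\hat m\in\cS(\Theta)$, and let $A$ be a nonempty antichain of $L$. Then
\begin{equation}\label{eq:meet}
\sum_{(Z,Z')}\hat m(Z)\hat m(Z')\leq\frac12\Big(1-\sum_{x\in A}m'(x)\Big)^2,
\end{equation}
where the sum runs over the ordered pairs such that $Z\cap Z'\neq\emptyset$ and
$\lambda(Z),\lambda(Z')$ are distinct elements of $A$.
\end{lemma}
\begin{proof}
By continuity we may assume $\hat m=[\bigoplus_{i\in I}B_i^{w_i}]$ with proper
factors. Define $\sigma:2^\Theta\to A^\circ$ by $\sigma(Z):=\lambda(Z)$ if
$\lambda(Z)\in A$, by $\sigma(Z):=\mathbf0$ if $\lambda(Z)$ is strictly below an
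element of $A$, and by $\sigma(Z):=\mathbf1$ otherwise. Since $A$ is an antichain,
$\sigma$ is well defined and isotone. For $T\subseteq I$, put
$Y(T):=\bigcap_{i\in T}B_i$, with $Y(\emptyset):=\Theta$. Then
$f:=\sigma\circ Y$ is antitone.

Let $T,T'$ be independent random subsets of $I$, each containing every $i$
independently with probability $1-w_i$. Then $\hat m$ is the law of $Y(T)$ given
$Y(T)\neq\emptyset$. Condition on $T\cap T'=G$ and $T\triangle T'=J$. The pair
$(T,T')$ is then uniformly distributed over the pairs
$(G\cup X,\,G\cup(J\setminus X))$ with $X\subseteq J$. By Lemma~\ref{lem:anti}, the
conditional expectation of $\kappa(f(T),f(T'))$ is nonnegative.

Now $Y(T)\cap Y(T')=Y(G\cup J)$ depends only on $(G,J)$. We sum over the $(G,J)$
for which this set is nonempty, weighted by their probabilities, and divide by
$\Pr(Y(T)\neq\emptyset)^2$. This gives
\[
\sum_{Z\cap Z'\neq\emptyset}\hat m(Z)\hat m(Z')\,\kappa(\sigma(Z),\sigma(Z'))\geq0.
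\]
The terms with $\kappa=-1$ are those on the left of (\ref{eq:meet}). The terms with
$\kappa=1$ add up to at most $2\beta_0\beta_1$, where $\beta_0$ and $\beta_1$ are
the total masses of $\sigma^{-1}(\mathbf0)$ and $\sigma^{-1}(\mathbf1)$. Finally,
$2\beta_0\beta_1\leq(\beta_0+\beta_1)^2/2$ and
$\beta_0+\beta_1=1-\sum_{x\in A}m'(x)$.
\end{proof}

\begin{proposition}\label{prop:low}
Let $m$ be uniform on an antichain $A$ of nonempty subsets of $\Omega$, and let
$i\in\Omega$ belong to a proportion $\alpha$ of the members of $A$. Let $\Theta$ be
a frame over $2^\Omega$ in which at most $r$ states have label $\{i\}$, where
$r\geq1$. Then the coarsening $m'$ of any $\hat m\in\cS(\Theta)$ satisfies
\[
\Delta(m,m')\geq\frac{\alpha-\sqrt{r/|A|}}{1+\sqrt{r/2}}.
\]
\end{proposition}
\begin{proof}
Put $\epsilon:=\Delta(m,m')$, and number the states with label $\{i\}$ as
$\theta_1,\theta_2,\dots$. In this proof, $x$ and $x'$ run over the members of $A$
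containing $i$. Every $Z$ with $\lambda(Z)=x$ contains some $\theta_a$. Let
$p_{a,x}$ be the total mass of those $Z$ with $\lambda(Z)=x$ for which the least
such index is $a$. Then $\sum_ap_{a,x}=m'(x)$. Choose numbers
$0\leq s_{a,x}\leq p_{a,x}$ with
\[
\sum_as_{a,x}=\min\big(m'(x),1/|A|\big).
\]
Their total $S:=\sum_{a,x}s_{a,x}$ satisfies $\alpha-\epsilon\leq S\leq1$.

Two sets with the same least index $a$ intersect, and
$1-\sum_{y\in A}m'(y)\leq\epsilon$. By Lemma~\ref{lem:meet} and the
Cauchy--Schwarz inequality,
\[
\frac{\epsilon^2}2\geq\sum_a\sum_{x\neq x'}s_{a,x}s_{a,x'}
=\sum_a\Big(\sum_xs_{a,x}\Big)^2-\sum_{a,x}s_{a,x}^2
\geq\frac{S^2}r-\frac1{|A|}.
\]
Hence $\alpha-\epsilon\leq S\leq\epsilon\sqrt{r/2}+\sqrt{r/|A|}$, which is the
claim.
\end{proof}

For $|\Omega|=n$ and $N\geq n$, define the worst-case error of the best frame by
\[
\varepsilon(n,N):=\min_\Theta\ \sup_m\ \inf_{m'}\ \Delta(m,m').
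\]
Here $\Theta$ runs over the frames over $2^\Omega$ with at most $N$ states, $m$ over
the mass allocations on $2^\Omega$, and $m'$ over the coarsenings of separable mass
allocations on $2^\Theta$. By continuity, the value is unchanged if we allow all of
$\cS(\Theta)$, or if we restrict $m$ to be nondogmatic.

\begin{theorem}\label{th:approx}
Let $N\geq n\geq1$, $r:=\lfloor N/n\rfloor$ and
$M:=\binom{n-1}{\lceil n/2\rceil-1}$. Then
\[
\frac{1-\sqrt{r/M}}{1+\sqrt{r/2}}\leq\varepsilon(n,N)\leq\sqrt{\frac2r}.
\]
In particular, if $N/n\to\infty$ and $N/\tau_n\to0$, then
$\varepsilon(n,N)\sim\sqrt{2n/N}$. Moreover, $\varepsilon(n,N)=0$ if and only if
$N\geq\tau_n$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:up}. In a frame with at most $N$ states,
some singleton $\{i\}$ labels at most $r$ states. Apply Proposition~\ref{prop:low}
to the $M$ sets of size $h=\lceil n/2\rceil$ which contain $i$. Here $\alpha=1$, and
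we get the lower bound.

Under the two limit assumptions, $r\to\infty$ and $n\to\infty$. By
Theorem~\ref{th:bool}, $nM=h\binom nh\sim\tau_n$, so $r/M\to0$. Both bounds are
then asymptotic to $\sqrt{2n/N}$.

Since $\cS(\Theta)$ is compact, $\varepsilon(n,N)=0$ means that on some frame with at
most $N$ states, every mass allocation is the coarsening of a member of
$\cS(\Theta)$. By Theorem~\ref{th:main} and Lemma~\ref{lem:S}(i), this happens
exactly when $N\geq\tau_n$.
\end{proof}

\begin{remark}
In the same asymptotic range, letting the frame depend on $m$ improves the
worst-case error by a factor of at most $2+o(1)$. Indeed, if $m$ is uniform on all
sets of size $\lceil n/2\rceil$, then Proposition~\ref{prop:low} applies to every
frame with at most $N$ states, with $\alpha\geq1/2$ and $|A|\geq M$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{cha21} M.~Chaveroche, F.~Davoine and V.~Cherfaoui. Focal points and their
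implications for M\"obius transforms and Dempster-Shafer theory.
\emph{Information Sciences}, 555:215--235, 2021.

\bibitem{dem67} A.~P. Dempster. Upper and lower probabilities induced by a
multivalued mapping. \emph{Ann. Math. Statist.}, 38:325--339, 1967.

\bibitem{den08} T.~Den\oe ux. Conjunctive and disjunctive combination of belief
functions induced by nondistinct bodies of evidence. \emph{Artificial
Intelligence}, 172:234--264, 2008.

\bibitem{dub20} D.~Dubois, F.~Faux and H.~Prade. Prejudice in uncertain information
merging: pushing the fusion paradigm of evidence theory further. \emph{Int. J.
Approximate Reasoning}, 121:1--22, 2020.

\bibitem{gan18} A.~Gandolfi. FKG (and other inequalities) via (generalized) FK
representation (and iterated folding). arXiv:1801.00621, 2018.

\bibitem{gla23} N.~Gladkov. A strong FKG inequality for multiple events.
arXiv:2305.02653, 2023.

\bibitem{gor85} J.~Gordon and E.~H. Shortliffe. A method for managing evidential
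reasoning in a hierarchical hypothesis space. \emph{Artificial Intelligence},
26:323--357, 1985.

\bibitem{gra09} M.~Grabisch. Belief functions on lattices. \emph{Int. J.
Intelligent Systems}, 24:76--95, 2009.

\bibitem{pic18} F.~Pichon. Canonical decomposition of belief functions based on
Teugels' representation of the multivariate Bernoulli distribution.
\emph{Information Sciences}, 428:76--104, 2018.

\bibitem{rot64} G.-C. Rota. On the foundations of combinatorial theory I. Theory of
M\"obius functions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete},
2:340--368, 1964.

\bibitem{sha76} G.~Shafer. \emph{A Mathematical Theory of Evidence}. Princeton
University Press, 1976.

\bibitem{sme95} Ph.~Smets. The canonical decomposition of a weighted belief. In
\emph{Proc. 14th Int. Joint Conf. on Artificial Intelligence}, pages 1896--1901,
1995.
\end{thebibliography}

\end{document}
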